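# Admissibility and recurrence for a mean vector of scale mixtures of multivariate normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the mean vector of a known scale mixture of normal distributions under quadratic loss. The mixing law is assumed to be self-decomposable and to meet a smoothness and a tail condition. This covers the multivariate-$t$ distributions with more than three degrees of freedom. For every prior whose posterior third moment about the observation is bounded, the generalized Bayes estimator is admissible if and only if Brown's diffusion is recurrent. For a subclass with exponential tails, which contains the hyperbolic and normal inverse Gaussian distributions, an estimator with bounded risk is admissible if and only if it is generalized Bayes and the diffusion is recurrent. This last statement is shown to fail for the above $t$ distributions in two or more dimensions, and for the univariate double exponential distribution.

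**AMS subject classifications:** Primary 62C15; Secondary 62C07, 62C20, 60E07.

**Key words and phrases:** admissible; complete class; recurrence; scale mixtures of multivariate normal distributions; self-decomposability

## 1 Introduction

After Stein (1956) discovered that the usual estimator of a normal mean can be improved, Brown (1971) determined all admissible estimators with bounded risk. They are the generalized Bayes estimators with bounded risk whose marginal density $m$ is *recurrent*, that is,

$$\inf\Big\{\int\|\nabla h\|^2m\,dx:\ h\in C_c^\infty(\mathbb R^p),\ h(x)\ge1\text{ for }\|x\|\le1\Big\}=0. \tag{1.1}$$

This is recurrence of the diffusion with generator $\Delta+\nabla\log m\cdot\nabla$; see Roshka (2026) for ways of checking it. Brown's proof rests on the formula $x+\nabla\log m(x)$ for the posterior mean, which is peculiar to the normal distribution.

Following Strawderman (1974), let $X\in\mathbb R^p$ have density $f(x-\theta)$ with

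$$f(z)=\int_0^\infty\phi_s(z)g(s)\,ds. \tag{1.2}$$

Here $\phi_s$ is the $N(0,sI_p)$ density, $g$ is a known probability density, and the loss is $\|\delta-\theta\|^2$. Maruyama (2003) raised the problem of characterizing admissible minimax estimators in this model, and obtained some from priors known to work in the normal case. For admissibility he relied on the heuristic theory of Brown (1979). Maruyama and Takemura (2008), extending the method of Brown and Hwang (1982), proved sufficient conditions for differentiable, elliptically symmetric priors with regular tails.

Related work includes Sacks (1963) on complete classes, Farrell (1964) on one-dimensional location problems, Johnstone (1984) on Poisson means, and the general sufficient condition of Eaton (1992). Takanashi and McAlinn (2026) study recurrence in infinitely divisible location models under Kullback–Leibler loss. Under quadratic loss, we know of no published counterpart of Brown's characterization for a non-normal multivariate location family.

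In this paper we give one. We assume that $g$ is self-decomposable and that a smoothness and a tail condition hold. These are (I)–(III) below, and they cover the multivariate-$t$ with $\nu>3$ degrees of freedom.

1. If the posterior third moment about $x$ is bounded, the generalized Bayes estimator is admissible if and only if (1.1) holds, and if and only if the same prior gives an admissible estimator in the normal case (Theorem 2.2). The prior may be discrete, singular or asymmetric.
2. Under a further condition of exponential tails and steepness, Brown's characterization holds for *all* estimators with bounded risk, and so for all minimax estimators (Theorem 2.3). This covers the hyperbolic and normal inverse Gaussian distributions.
3. Restrictions of this kind are needed. With bounded risk alone, recurrence is not sufficient for the $t$ with $\nu>3$ and $p\ge2$, and it is not necessary for the univariate double exponential (Theorem 2.4).

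The main tool is a lower bound for the Bayes regret in terms of relative Fisher information (Theorem 2.1). It takes the place of Brown's exact identity.

## 2 The Main Results

### 2.1 A representation of the generalized Bayes estimators

Write $f(r)$ for the value of $f$ at $\|z\|=r$, put $\omega(z)=1+\|z\|$, and let $B(x,r)$ denote a ball. The letters $c,C$ stand for positive constants, and $u\asymp v$ means $cv\le u\le Cv$. We fix a smooth probability density $\eta$ supported in $B(0,1)$. Estimators that agree almost everywhere are identified.

The assumptions are as follows.

**(I)** $sg(s)=\int_0^sk(s-t)g(t)\,dt$ for almost all $s$, where $k\ge0$ is nonincreasing.

**(II)** $\int_0^1dt/\bar k(t)<\infty$, where $\bar k(t)=\int_0^tk(s)\,ds$.

**(III)** $A=\sup_{r>0}|f'(r)/f(r)|<\infty$ and $\limsup_{r\to\infty}rf'(r)/f(r)<-(p+3)$.

Assumption (I) says that $g$ is self-decomposable, with Lévy density $k(s)/s$ and no drift (Sato, 1999, Section 15). Assumption (II) is a smoothness condition. By (III), $\log f$ is $A$-Lipschitz and $\omega^3f\le C\omega^{-p-\epsilon}$ for some $\epsilon>0$. Hence $\int k=\int sg(s)\,ds<\infty$.

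A *prior* is a nonzero measure $\pi$ with $\int\omega f\,d\pi<\infty$. Its marginal density is $m=f*\pi$, and its generalized Bayes estimator is the posterior mean $\delta_\pi(x)=x+\gamma_\pi(x)$. Define

$$\mu_q(\pi)=\sup_xE[\omega(\theta-x)^q\mid x]=\sup_x\frac{(\omega^qf)*\pi(x)}{m(x)}.$$

If $\mu_1(\pi)<\infty$, then $\gamma_\pi$ is bounded, and so is the risk $R(\theta,\delta_\pi)$. We write $m_s=\phi_s*m$.

**Lemma 2.1.** *Under (I) and (III), every prior satisfies*

$$\gamma_\pi m=\int_0^\infty k(s)\nabla m_s\,ds,\qquad \int_0^\infty k(s)\|\nabla m_s\|\,ds\le(\omega f)*\pi. \tag{2.1}$$

**Proof.** We have $\nabla(\phi_s*f)(z)=-z\int(s+t)^{-1}\phi_{s+t}(z)g(t)\,dt$. By (I), the integral of this against $k(s)\,ds$ is $-zf(z)$. All these vectors point in the same direction, so their norms integrate to $\|z\|f(z)$. Now convolve with $\pi$. $\square$

Identities of this type are known; see Averkamp and Houdré (2006) and Raphan and Simoncelli (2011).

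The role of (I) can be seen by formally taking the divergence in (2.1). This says that $m$ is invariant for a process with drift $\gamma_\pi$ which makes $N(0,sI_p)$ jumps at rate $-2\,dk(s)$. These rates are nonnegative because $k$ is nonincreasing. For a point prior it is the process of Ornstein–Uhlenbeck type attached to a self-decomposable law (Sato, 1999, Section 17). Its entropy production suggested Theorem 2.1, but the proofs do not use the process.

Next we record the link with the normal case. Brown (1971, Theorems 4.3.1 and 5.1.1) proved that if $\nabla\log(\phi_1*\pi)$ is bounded, then $x+\nabla\log(\phi_1*\pi)(x)$ is admissible for $N(\theta,I_p)$ if and only if $\phi_1*\pi$ is recurrent.

Assume (III) and $\mu_1(\pi)<\infty$. By Markov's inequality, the posterior gives probability at least $1/2$ to a ball of fixed radius about $x$, so $m\le C\phi_1*\pi$. Also $\omega\phi_1\le Cf$. Therefore

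$$\phi_1*\pi\asymp m,\qquad \sup\|\nabla\log(\phi_1*\pi)\|<\infty. \tag{2.2}$$

Thus $m$ is recurrent exactly when $\pi$ gives an admissible estimator in the normal case.

Now fix an estimator $\delta$ with bounded risk. For a prior $\xi$ with marginal density $n=f*\xi$, put

$$J(\xi)=\int\|\delta_\xi-\delta\|^2n\,dx.$$

For finite $\xi$ this is the regret $\int\{R(\theta,\delta)-R(\theta,\delta_\xi)\}\,d\xi$.

Suppose $R(\theta,\delta+d)\le R(\theta,\delta)$ for all $\theta$. Then $E_\theta\|d\|^2$ is bounded, and integration against a finite $\xi$ gives

$$\int\|d\|^2n\,dx\le2\int d\cdot(\delta_\xi-\delta)\,n\,dx. \tag{2.3}$$

This is the basis of the method of Blyth (1951). In the other direction we need a form of the necessary condition of Stein (1955) and Farrell (1968).

**Lemma 2.2.** *If $\delta$ is admissible, then $\inf J(\xi)=0$, where $\xi$ ranges over finitely supported measures with $\xi(\{0\})\ge1$.*

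**Proof.** Otherwise, by homogeneity, there is $\epsilon>0$ with $J(\xi)\ge\epsilon\,\xi(\{0\})$ for all finitely supported $\xi$. For a finite set $\Theta\ni0$ and $\epsilon'>0$, consider the set of $\delta'$ such that

$$R(\theta,\delta')\le R(\theta,\delta)-\epsilon1_{\{\theta=0\}}+\epsilon'\qquad(\theta\in\Theta).$$

If this set were empty, the separating hyperplane theorem would give a probability $\xi$ on $\Theta$ with $J(\xi)\le\epsilon\,\xi(\{0\})-\epsilon'$, which is impossible.

These sets are bounded, convex and closed in $L^2(f\,dx)$, hence weakly compact. They have the finite intersection property, and a common element dominates $\delta$. $\square$

### 2.2 Admissibility and recurrence

Let $\delta=\delta_\pi$ and $\gamma=\gamma_\pi$. For a finitely supported prior $\xi$, put $n_t=\phi_t*n$ and

$$w_t=\frac{n_t}{m_t},\qquad H(t)=\int n_t\log w_t\,dx,\qquad I(t)=\int\|\nabla\log w_t\|^2n_t\,dx.$$

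**Theorem 2.1.** *Assume (I)–(III) and $\mu_1(\pi)<\infty$. There are $T\in(0,1]$ and $C$, independent of $\xi$, such that for some $t\in[T/2,T]$*

$$I(t)+\int_0^\infty k(s)I(t+s)\,ds\le CJ(\xi). \tag{2.4}$$

**Proof.** The functions $\log m_t$ and $\log n_t$ are $A$-Lipschitz. Hence $\|\nabla\log w_t\|\le2A$, and $I$ is bounded.

For $t$ in a compact subset of $(0,\infty)$ we have $m_t\asymp m$, and each derivative of $m_t$ is $O(m)$. The same holds for $n$, and $\log w_t=O(\omega)$. Since $\omega n$ is integrable, these bounds justify the differentiations and integrations by parts below. In particular, the heat equation gives de Bruijn's identity

$$H'(t)=\frac12\int(\Delta n_t\log w_t-w_t\Delta m_t)\,dx=-\frac12I(t). \tag{2.5}$$

Define $\gamma_t=\phi_t*(\gamma m)/m_t$ and $\rho_t=\phi_t*(\gamma_\xi n)-\gamma_tn_t$. For a vector field $v$, let $\|v\|_t^2=\int\|v\|^2/n_t\,dx$, where $n_0=n$.

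*Step 1: a lower bound for $\rho_t$.* Fix $t>0$. By Lemma 2.1,

$$\int\rho_t\cdot\nabla\log w_t\,dx=\int_0^\infty k(s)q(s)\,ds,$$

where

$$q(s)=\int(\nabla n_{t+s}-w_t\nabla m_{t+s})\cdot\nabla\log w_t\,dx.$$

The double integral converges absolutely. Indeed, $\int k(s)\|\nabla n_{t+s}\|\,ds\le\phi_t*(\omega f)*\xi$ and $w_t\int k(s)\|\nabla m_{t+s}\|\,ds\le\mu_1n_t$, and both bounds are integrable.

Integration by parts shows that $q=Q'$, where

$$Q(s)=2\int(w_tm_{t+s}-n_{t+s}\log w_t)\,dx.$$

Applying $y\ge1+\log y$ to $y=w_t/w_{t+s}$ gives $Q(s)\ge2\xi(\mathbb R^p)-2H(t+s)$, with equality at $s=0$. By (2.5),

$$\int_0^sq(u)\,du\ge\int_0^sI(t+u)\,du\qquad\text{for all }s>0.$$

Integrate this against the positive measure $-dk(s)$. Since $k(\infty)=0$, Fubini's theorem and the Cauchy–Schwarz inequality yield

$$\int_0^\infty k(s)I(t+s)\,ds\le\int_0^\infty k(s)q(s)\,ds\le I(t)^{1/2}\|\rho_t\|_t. \tag{2.6}$$

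*Step 2: an upper bound for $\rho_t$.* This is a commutator estimate in the spirit of DiPerna and Lions (1989).

The Jacobian of $zf(z)$ has operator norm at most $(1+A\|z\|)f(z)$. So the Jacobian of $\gamma m$ has norm at most $(1+A)\mu_1m$, and that of $\gamma_t$ has norm at most $\Lambda=(1+2A)\mu_1$.

Since $\gamma_tm_t$, $m_t$ and $n_t$ solve the heat equation,

$$(\partial_t-\tfrac12\Delta)(\gamma_tn_t)=-n_t(\nabla\log w_t\cdot\nabla)\gamma_t.$$

Both $\gamma_tn_t$ and the right side are bounded, so Duhamel's formula applies and gives

$$\rho_t=\phi_t*\{(\gamma_\xi-\gamma)n\}+\int_0^t\phi_{t-u}*\{n_u(\nabla\log w_u\cdot\nabla)\gamma_u\}\,du.$$

By the Cauchy–Schwarz inequality, $\|\phi_{t-u}*v\|_t\le\|v\|_u$. Therefore

$$\|\rho_t\|_t\le J(\xi)^{1/2}+\Lambda\int_0^tI(u)^{1/2}\,du. \tag{2.7}$$

*Step 3: combining the bounds.* By (II), choose $T\le1$ such that $\epsilon=\int_0^Tdt/\bar k(t)\le1/(2\Lambda)$. Put

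$$D=\int_0^T\!\!\int_0^\infty k(s)I(t+s)\,ds\,dt<\infty,\qquad Y=\int_0^TI(t)^{1/2}\,dt.$$

Restricting to $t+s\le T$ gives $D\ge\int_0^T\bar k(u)I(u)\,du$, and hence $Y^2\le\epsilon D$. By (2.6) and (2.7),

$$D\le YJ(\xi)^{1/2}+\Lambda Y^2\le\{\epsilon DJ(\xi)\}^{1/2}+D/2.$$

Thus $D\le4\epsilon J(\xi)$. The integral of the left side of (2.4) over $[T/2,T]$ is at most $\{1+1/\bar k(T/2)\}D$, and the theorem follows. $\square$

**Theorem 2.2.** *Assume (I)–(III).*

1. *If $\mu_1(\pi)<\infty$ and $\delta_\pi$ is admissible, then $m$ is recurrent.*
2. *If $\mu_3(\pi)<\infty$, the following are equivalent:*
   - *(a) $\delta_\pi$ is admissible;*
   - *(b) $m$ is recurrent;*
   - *(c) the generalized Bayes estimator for $\pi$ in the model $N(\theta,I_p)$ is admissible in that model.*

**Proof.** For part 1, take $\xi$ as in Lemma 2.2, take $t$ as in Theorem 2.1, and let $h=w_t^{1/2}$. Since $n\ge f$, we have $h\ge c$ on $B(0,2)$, with $c$ independent of $\xi$. Since $m_t\asymp m$,

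$$\int h^2m\,dx<\infty,\qquad\int\|\nabla h\|^2m\,dx\le CI(t)\le CJ(\xi).$$

Multiply $h/c$ by a smooth cutoff $\zeta(x/r)$ and let $r\to\infty$. As $J(\xi)$ can be made arbitrarily small, (1.1) holds.

By part 1 and (2.2), it remains to prove that (b) implies (a). Suppose $R(\theta,\delta+d)\le R(\theta,\delta)$ for all $\theta$. Because $E_\theta\|d\|^2$ is bounded,

$$\sup_y\int_{B(y,1)}\|d\|\,dx<\infty. \tag{2.8}$$

Let $h_0$ be a test function in (1.1) and let $h=\eta*h_0$. As in Brown and Hwang (1982) and Eaton (1992), we use $\xi=h^2\pi$. Then $n/m=E[h^2(\theta)\mid x]$. Put

$$V(x)=E[\omega(\theta-x)\{h(\theta)-h(x)\}^2\mid x].$$

Since $E[\theta-\delta(x)\mid x]=0$,

$$(\delta_\xi-\delta)\frac nm=E\Big[(\theta-\delta(x))\Big(2h(x)\{h(\theta)-h(x)\}+\{h(\theta)-h(x)\}^2\Big)\,\Big|\,x\Big].$$

Now $\|\theta-\delta(x)\|\le C\omega(\theta-x)$ and $|h(x)|\le(n/m)^{1/2}+V^{1/2}$. The Cauchy–Schwarz inequality therefore gives

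$$\|\delta_\xi-\delta\|\,n\le C\{(nVm)^{1/2}+Vm\}.$$

Inserting this in (2.3), we obtain

$$\int\|d\|^2n\,dx\le C\int(1+\|d\|)Vm\,dx. \tag{2.9}$$

To bound the right side, let $e(y)=\int_{B(y,2)}\|\nabla h_0\|^2dx$. Then $\|\nabla h(y')\|^2\le Ce(y)$ whenever $\|y-y'\|\le1$. Integrating $\nabla h$ along the segment from $\theta$ to $x'$ shows that, for $\|x-x'\|\le1$,

$$V(x')m(x')\le CW(x),\qquad W(x)=\int(\omega^3f)(x-\theta)\int_0^1e(\theta+u(x-\theta))\,du\,\pi(d\theta).$$

Average over $x\in B(x',1)$ and use (2.8). The right side of (2.9) is then at most a constant times

$$\int W\,dx=\int\|\nabla h_0\|^2\,(1_{B(0,2)}*G*\pi)\,dx,\qquad G(y)=\int_0^1u^{-p}(\omega^3f)(y/u)\,du.$$

Here $\int G=\int\omega^3f<\infty$. For $\|y\|\ge1$, (III) gives $f(y/u)\le Cu^{p+3}f(y)$, and so $G(y)\le C(\omega^3f)(y)$. It follows that $1_{B(0,2)}*G\le C\omega^3f$ everywhere. Since $\mu_3(\pi)<\infty$, we conclude that

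$$\int\|d\|^2n\,dx\le C\int\|\nabla h_0\|^2m\,dx.$$

By (b), the right side tends to zero along a sequence of test functions. Along this sequence $h(0)\ge1$ and $\nabla h\to0$ locally uniformly, so $\liminf h^2\ge1$ everywhere. Fatou's lemma gives $\int\|d\|^2m\,dx=0$. $\square$

**Corollary 2.1.** *Assume (I)–(III). Let $\pi$ be either a spherically symmetric prior with $\mu_3(\pi)<\infty$, or any positive superharmonic density with $p\ge3$. Let $\bar m(r)$ be the mean of $m$ over $\|x\|=r$. Then $\delta_\pi$ is admissible if and only if*

$$\int_1^\infty\frac{dr}{r^{p-1}\bar m(r)}=\infty.$$

**Proof.** Divergence implies (1.1), by radial test functions. If $m(x)\ge c\,\bar m(\|x\|)$, the converse follows from the Cauchy–Schwarz inequality along rays. This settles the symmetric case.

A positive superharmonic function is a constant plus a mixture of the kernels $\|\theta-y\|^{2-p}$. The convolutions of $\|\theta\|^{2-p}$ with $f$ and with $\omega^3f$ are both $\asymp\omega^{2-p}$, so $\mu_3(\pi)<\infty$.

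The marginal density $m\le\pi$ is a mixture of the same form. The kernel $\|x-y\|^{2-p}$ is at least $2^{2-p}$ times its spherical mean, which is $\max(\|x\|,\|y\|)^{2-p}$. Hence $m(x)\ge2^{2-p}\bar m(\|x\|)$. $\square$

For instance, the improper priors $h_{a,b}$ of Maruyama (2003), with $1\le a<p/2+1$, satisfy $m\asymp(\omega^3f)*h_{a,b}\asymp\omega^{2a-p-2}$. Under (I)–(III) they give admissible estimators exactly when $a\le2$. Theorem 2.2 applies equally to counting measure on $\mathbb Z^p$, which gives an admissible estimator exactly when $p\le2$.

### 2.3 Estimators with bounded risk

We now start from an arbitrary estimator and add one assumption.

**(IV)** $f'(r)/f(r)\to-\beta<0$ as $r\to\infty$, and $\int_0^\infty e^{\beta^2s/2}k(s)\,ds=\infty$.

By (I), $\int e^{us}k(s)\,ds$ is the mean of the density proportional to $e^{us}g(s)$, whenever that density exists. The second part of (IV) is therefore a steepness condition.

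**Theorem 2.3.** *Assume (I)–(IV), and let $\delta$ be any estimator with bounded risk. Then $\delta$ is admissible if and only if $\delta=\delta_\pi$ for a prior $\pi$ whose marginal density is recurrent. In particular, this characterizes the admissible estimators among all minimax estimators.*

**Proof.** We first show that there is $C$, depending only on $f$ and $\delta$, such that every prior $\xi$ satisfies

$$(\omega^3f)*\xi\le C\{n+J(\xi)\}. \tag{2.10}$$

We may assume that $J=J(\xi)$ is finite.

By (IV), $-\operatorname{div}(zf)=-(p+rf'/f)f\ge c\,\omega f-Cf$. Convolve this with $\xi$ and with $\eta$, and move the derivative onto $\eta$. Since $n$ and $(\omega f)*\xi$ have $(A+1)$-Lipschitz logarithms, we get

$$(\omega f)*\xi(x)\le Cn(x)+C\int_{B(x,1)}\|\gamma_\xi\|\,n\,dy.$$

Now $\|\gamma_\xi(y)\|\le\|\delta(y)-y\|+1+\|\delta_\xi(y)-\delta(y)\|^2$. Bounded risk implies that $\int_{B(x,1)}\|\delta(y)-y\|\,dy$ is bounded in $x$. Thus $(\omega f)*\xi\le C(n+J)$.

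Let $\kappa=\int k(s)\phi_s\,ds$, which is integrable. The proof of Lemma 2.1 gives $\kappa*f(z)=\int_{\|z\|}^\infty rf(r)\,dr$, and this is at most $C\omega f$ by (IV). Hence, for some $C_0$,

$$\kappa*(n+J)\le C_0(n+J).$$

Put $k_0=k/(2C_0)$, $u=\sum_{i\ge1}k_0^{*i}$ and $U=\int u(s)\phi_s\,ds$. Iterating the last inequality gives $U*n\le n+J$.

By (IV), $k$ is everywhere positive, and there are $0<\beta_1<\beta$ and $0<s_1<s_2$ with

$$\int_{s_1}^{s_2}e^{\beta_1^2s/2}k_0(s)\,ds\ge1.$$

The bound $e^{\beta_1^2s/2}u(s)\ge k_0(s_2)$ holds for $s\le s_2$, because $u\ge k_0$. Since $u\ge k_0*u$, it extends to all $s$ by induction in steps of length $s_1$.

In the integral defining $U(y)$, keep only those $s$ with $1\le s-\|y\|/\beta_1\le2$. This gives

$$U(y)\ge c\,\omega(y)^{-p/2}e^{-\beta_1\|y\|}.$$

As $r^{-1}\log f(r)\to-\beta$, it follows that $U*f\ge c\,\omega^3f$. This proves (2.10).

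If $\delta=\delta_\pi$, then $J(\pi)=0$, so (2.10) gives $\mu_3(\pi)<\infty$ and Theorem 2.2 applies. It remains to show that an admissible $\delta$ is generalized Bayes.

By Lemma 2.2 there are $\xi_i$ with $J(\xi_i)\to0$ and $f*\xi_i(0)\ge f(0)$. After rescaling, $f*\xi_i(0)=1$ and still $J(\xi_i)\to0$. By (2.10), the probability measures $f(\theta)\xi_i(d\theta)$ have bounded third moments. A subsequence therefore converges weakly to a probability measure $f(\theta)\pi(d\theta)$, where $\pi$ is a prior.

For fixed $x$, the ratio $f(x-\theta)/f(\theta)$ is bounded and continuous in $\theta$. Hence $f*\xi_i\to m$ and $\delta_{\xi_i}\to\delta_\pi$ pointwise. Fatou's lemma gives $\int\|\delta_\pi-\delta\|^2m\,dx=0$. $\square$

### 2.4 Examples and counterexamples

We check the assumptions for the generalized inverse Gaussian densities

$$g(s)\propto s^{\lambda-1}\exp\{-(\chi/s+\psi s)/2\},\qquad\chi>0,\ \psi\ge0,$$

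with $\lambda<0$ if $\psi=0$. These are self-decomposable (Halgreen, 1979).

For $\psi>0$, the moments of order $\pm1$ are $(\chi/\psi)^{\pm1/2}K_{\lambda\pm1}(\sqrt{\chi\psi})/K_\lambda(\sqrt{\chi\psi})$. The ratio of Bessel functions tends to one as its argument grows. So the mean of the density proportional to $e^{-us}g(s)$ is asymptotic to $\{\chi/(2u)\}^{1/2}$ as $u\to\infty$. The drift therefore vanishes, (I) holds, and this mean is the Laplace transform of $k$. Karamata's Tauberian theorem (Feller, 1971, XIII.5) gives $\bar k(t)\sim ct^{1/2}$ as $t\to0$, which proves (II).

Next, $-f'(r)/f(r)$ is $r$ times the moment of order $-1$ for the parameters $(\lambda-p/2,\chi+r^2,\psi)$. If $\psi>0$, it is bounded and tends to $\beta=\sqrt\psi$, so (III) holds. The mean of the density proportional to $e^{us}g(s)$ tends to infinity as $u\uparrow\psi/2$ exactly when $\lambda\ge-1$. Thus Theorem 2.2 applies for every $\lambda$, and Theorem 2.3 applies for $\lambda\ge-1$. This includes the hyperbolic case $\lambda=(p+1)/2$ and the normal inverse Gaussian case $\lambda=-1/2$.

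The multivariate-$t$ has $\psi=0$, $\chi=\nu$ and $\lambda=-\nu/2$. Here $f'(r)/f(r)=-(p+\nu)r/(\nu+r^2)$, so Theorem 2.2 applies for $\nu>3$.

The double exponential density $f(z)=e^{-|z|}/2$ has $k(s)=e^{-s/2}$. It satisfies (I), (III) and (IV), but not (II).

**Theorem 2.4.**

1. *Let $f$ be multivariate-$t$ with $\nu>3$ and $p\ge2$, and let $1\le q<2$. There is a prior with $\mu_q(\pi)<\infty$ such that $m$ is recurrent but $\delta_\pi$ is inadmissible.*
2. *Let $p=1$ and $f(z)=e^{-|z|}/2$. There is a prior with $\mu_q(\pi)<\infty$ for all $q$ such that $m$ is not recurrent but $\delta_\pi$ is admissible.*

Both estimators have bounded risk. By (2.2), each prior leads to the opposite conclusion in the normal case.

**Proof of part 1.** Take $0<\tau<2-q$. Let $L_j=2^j$, $\theta_j=(L_j,0,\dots,0)$ and $\sigma=\omega^{q-p-\nu}$, and define

$$\pi(\theta)=\sum_{j\ge0}L_j^{\nu+\tau}\sigma(\theta-\theta_j).$$

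The series converges because $\tau+q<p$. Since $\omega^qf\asymp\sigma$ and $f*\sigma\asymp\sigma*\sigma\asymp\sigma$, we have $m\asymp\pi$ and $\mu_q(\pi)<\infty$.

On the annulus $5L_j/4\le\|x\|\le7L_j/4$, summing the series gives $m\le CL_j^{\tau+q-p}$. A cutoff across this annulus makes the integral in (1.1) of order $L_j^{\tau+q-2}$, which tends to zero. So $m$ is recurrent.

By (I), $sg(s)\le k(s/2)+(\int k)\sup_{u\ge s/2}g(u)$. As $g(s)\asymp s^{-\nu/2-1}$ for large $s$,

$$k(s)\ge c\min(1,s^{-\nu/2})\ge c\sum_jL_j^{-\nu}1_{\{s<L_j^2\}}. \tag{2.11}$$

Let $\xi$ be finitely supported with $\xi(\{0\})\ge1$. Take $t$ from Theorem 2.1, and let $a_j$ be the mean of $w_t^{1/2}$ over $B_j=B(\theta_j,1/2)$. Then $a_0\ge c$, with $c$ independent of $\xi$. Also $a_j\to0$, because $\int w_tm_t\,dx<\infty$ and $m_t\ge cL_j^{\nu+\tau}$ on $B_j$.

By (2.5) and the inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$,

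$$\frac12\int_0^sI(t+u)\,du=H(t)-H(t+s)\ge\iint\phi_s(y-x)m_t(x)\{w_t(x)^{1/2}-w_{t+s}(y)^{1/2}\}^2dx\,dy.$$

Take $s=L_j^2$ and restrict to $\|y\|\le L_j$ and $x\in B_j\cup B_{j+1}$. There $\phi_s(y-x)\ge cL_j^{-p}$, so the right side is at least $cL_j^{\nu+\tau}(a_j-a_{j+1})^2$.

Multiply by $L_j^{-\nu}$ and sum over $j$. By (2.11) and (2.4),

$$a_0^2\le\Big(\sum_jL_j^{-\tau}\Big)\sum_jL_j^\tau(a_j-a_{j+1})^2\le C\int_0^\infty k(s)I(t+s)\,ds\le CJ(\xi).$$

So $J(\xi)$ is bounded away from zero, and $\delta_\pi$ is inadmissible by Lemma 2.2. $\square$

**Proof of part 2.** Here $\omega f=2f*f$ and $(\omega f)'=-zf$. For a prior $\pi$, put $M=(\omega f)*\pi$ and $\partial=d/dx$. Then

$$\gamma=M'/m,\qquad m=\tfrac12(1-\partial^2)M,\qquad\pi=\tfrac12(1-\partial^2)^2M.$$

Define $\mathcal Rv=M^{-1}\{M^2v+\gamma\,(M^2v)'/2\}$. If a second prior $\xi$ has $(\omega f)*\xi=wM$ with $w$ smooth, these formulas give

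$$(\delta_\xi-\delta_\pi)n=(wM)'-\gamma n=\mathcal Rw'. \tag{2.12}$$

*A periodic prior.* Let $\pi_0$ be counting measure on $12\mathbb Z$ plus $\epsilon_0$ times Lebesgue measure. In this proof the subscript $0$ refers to $\pi_0$. The function $\gamma_0$ is Lipschitz, and smooth on $(0,12)$. By symmetry it vanishes at $6$ and $12$. For small $\epsilon_0>0$, which we now fix,

$$b=\gamma_0'(6)=M_0(6)/m_0(6)-2=E_0[\,|\theta-6|\mid X=6]-1>4.$$

Let $x_1\le12$ be the first zero of $\gamma_0$ after $6$. On $(6,x_1)$, take a positive solution of $j+\gamma_0j'/2=0$. It is decreasing and is $\asymp(x-6)^{-2/b}$ near $6$. Since $b>4$, it is square integrable.

For a smooth cutoff $\zeta$ compactly supported in $(6,x_1)$,

$$\mathcal R_0(\zeta j/M_0^2)=\gamma_0\zeta'j/(2M_0).$$

As $\gamma_0$ is Lipschitz and vanishes at both ends, we can let $\zeta$ increase to $1$ with $\gamma_0\zeta'$ bounded and supported in shrinking end intervals. The right side then tends to zero in $L^2$. After normalizing, we obtain smooth probability densities $v_i$, compactly supported in $(6,12)$, with

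$$\int(\mathcal R_0v_i)^2dx\le4^{-i},\qquad i\ge1.$$

*The prior $\pi$.* For integers $N_i\ge1$ to be chosen, let $\pi=\alpha\pi_0$, where

$$\frac1{\alpha(x)}=\sum_{i\ge1}2^{-i}\frac{N_i}{N_i^2+x^2}.$$

The ratio $\alpha(x+y)/\alpha(x)$ lies between $1$ and $\{1+(x+y)^2\}/(1+x^2)$. The following facts therefore hold, with constants independent of the sequence $(N_i)$.

- We have $m\asymp\alpha$, and $\mu_q(\pi)<\infty$ for all $q$.
- The function $M$ and its first three derivatives are $O(\alpha)$.
- For integers $l\ge1$ and $0\le x\le12$, the values of $m,M,M'$ at $12l+x$, divided by $\alpha(12l)$, differ from $m_0(x),M_0(x),M_0'(x)$ by $O(1/l)$.

Since $\int dx/m<\infty$, the Cauchy–Schwarz inequality shows that $m$ is not recurrent. By the third fact, we can take $N_i$ so large that

$$\int\{\mathcal R[v_i(\cdot-12l)]\}^2dx\le2\cdot4^{-i}\alpha(12l)^2\qquad(l\ge N_i). \tag{2.13}$$

*Admissibility.* Fix $i$, and put $N=N_i$ and $c_l=e^{1-l/N}$. Let $w$ be the smooth even function that equals $1$ on $[0,12N]$ and satisfies

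$$w'(x)=-(c_l-c_{l+1})\,v_i(x-12l)\quad\text{on }[12l,12l+12],\quad l\ge N.$$

Define $\xi_i=\frac12(1-\partial^2)^2(wM)$.

The derivatives of $w$ of orders one to four are at most $C_iw/N$ in absolute value, where $C_i$ depends only on $v_i$. By Leibniz's rule, $\xi_i-w\pi$ has a density bounded by $C_i'w\alpha/N$, where $C_i'$ does not depend on $(N_i)$.

We also require $N_i\ge2C_i'/\epsilon_0$. Then $w\pi/2\le\xi_i\le3w\pi/2$, so $\xi_i$ is a finite positive measure. Taking Fourier transforms gives $(\omega f)*\xi_i=wM$.

On $[12l,12l+12]$ with $l\ge N$, we have $f*\xi_i\ge c\,c_l\,\alpha(12l)$. Combine this with (2.12), (2.13) and the bound $\alpha(x)\le2^i(N^2+x^2)/N$. By symmetry,

$$J(\xi_i)\le\frac{C4^{-i}}{N^2}\sum_{l\ge N}c_l\,\alpha(12l)\le C2^{-i}.$$

If $\delta_\pi+d$ is as good as $\delta_\pi$, then (2.3) gives $\int\|d\|^2(f*\xi_i)\,dx\le4J(\xi_i)\to0$. Since $f*\xi_i\ge\alpha(0)f/2$, we conclude that $d=0$. $\square$

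Several cases remain open. We do not treat the $t$ with $\nu\le3$, or mixing laws that are not self-decomposable. For the $t$ with $\nu>3$ and $p\ge2$, Theorems 2.2 and 2.4 place the critical order of the posterior moment between two and three, but do not determine it.
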